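# A SHORT CONVERGENCE PROOF FOR A HYBRID METHOD FOR NCP WITH $P_0$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the global convergence theorem of Zhou and Ou: for a continuously differentiable $P_0$ function, every accumulation point of their hybrid smoothing trust region method solves the nonlinear complementarity problem. One nonincreasing sequence both confines the iterates and drives the residual to zero. It also allows the bounded level set assumption to be removed, and shows that the whole sequence converges if an accumulation point satisfies their nonsingularity condition. Under that condition the rate is superlinear if the limit is strictly complementary, or if the method is changed in one line. A two-dimensional example shows that their superlinear convergence theorem is false as originally stated.

AMS Mathematics Subject Classification: 90C33, 90C30, 65H10.

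*Key words and phrases:* nonlinear complementarity problem, $P_0$ function, smoothing trust region method, global convergence, superlinear convergence.

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable. The nonlinear complementarity problem NCP(F) asks for a solution of

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Smoothing methods replace (1.1) by a smooth system $\Phi_\varepsilon(x)=0$ and lower $\varepsilon$ whenever enough progress has been made. The updating rule considered here goes back to Chen, Qi and Sun [1] and to Kanzow and Pieper [2]. Trust region methods of this kind were studied by Yang and Qi [3] and by Wang, Ma and Li [4]. In Algorithm STR of Zhou and Ou [5], the trial step comes from one regularized linear system, and a rejected step is followed by a line search.

The main theorem of [5], Theorem 4.4, states that every accumulation point of Algorithm STR solves (1.1) if $F$ is a $P_0$ function and a certain level set is bounded. Its proof, the only one known to us, has three parts. The first places the iterates in the level set. The second shows that $\varepsilon$ is lowered infinitely often, using a stationarity lemma proved in two cases. The third bounds the residual geometrically on each block of iterations between two updates of $\varepsilon$. The first and third parts are not written out in [5], which refers for both to the proof of [3, Proposition 4.1].

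We replace those two parts by the observation that

$$W_k=\|\Phi_{\varepsilon_k}(x^k)\|+\sqrt{2n\varepsilon_k}$$

never increases. The level set bound is then $W_k\le W_0$. The residual tends to zero because the limit $W$ satisfies $W\le\eta W$ with $\eta<1$. No induction over blocks is needed. The second part becomes a single contradiction: if $\varepsilon$ stayed fixed, the step parameter would tend to zero and yet double at every late iteration. The proof of the theorem, including all its lemmas, uses only calculus and linear algebra.

The ingredients have precedents. A smoothed objective plus a multiple of the smoothing parameter serves as a monotone quantity in the smoothing proximal gradient methods of Bian and Chen [6] and Yu and Zhang [7]; here the device is applied to the norm of the residual. The acceptance of short steps is the classical trust region argument [8]. Lemma 5.1 below adapts the finite length argument of Absil, Mahony and Andrews [9].

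We also settle the local result [5, Theorem 5.5]. Its assertions that the limit solves (1.1) and that the whole sequence converges are proved under weaker hypotheses. Its assertion of a superlinear rate is false as stated. Under its nonsingularity condition, we show that the rate is superlinear exactly when the step parameters are unbounded, and that strict complementarity is sufficient for this.

Sections 2 and 3 contain the notation, the algorithm and its elementary properties. Section 4 completes the proof of the main theorem. The local results are in Section 5 and the counterexample is in Section 6; neither is needed for the main theorem.

## 2. Preliminaries

Throughout, $F$ is a continuously differentiable **$P_0$ function**: whenever $x\ne y$, there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. Norms are Euclidean or induced by the Euclidean norm, $G'$ is the Jacobian of $G$, and $\kappa=\sqrt{2n}$. For $\varepsilon\ge0$ put

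$$\varphi_\varepsilon(a,b)=\sqrt{a^2+b^2+2\varepsilon}-a-b,\qquad \Phi_\varepsilon(x)=\big(\varphi_\varepsilon(x_i,F_i(x))\big)_{i=1}^n,\qquad \psi_\varepsilon=\tfrac12\|\Phi_\varepsilon\|^2 .$$

The subscript is dropped when $\varepsilon=0$. The Fischer–Burmeister function $\varphi$ vanishes exactly when $a,b\ge0$ and $ab=0$, so the solutions of (1.1) are the zeros of $\Phi$. The next two facts are standard (cf. [2, 10]), and we include their proofs.

**Lemma 2.1.** If $0\le\varepsilon'\le\varepsilon$, then $\|\Phi_\varepsilon(x)-\Phi_{\varepsilon'}(x)\|\le\kappa(\sqrt\varepsilon-\sqrt{\varepsilon'})$ for all $x$.

*Proof.* The square root in $\varphi_\varepsilon$ is the norm of $(a,b,\sqrt{2\varepsilon})$. By the triangle inequality, each component changes by at most $\sqrt{2\varepsilon}-\sqrt{2\varepsilon'}$. □

**Lemma 2.2.** If $\varepsilon>0$, then $\Phi_\varepsilon'(x)$ is nonsingular for all $x$.

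*Proof.* Row $i$ of $\Phi'_\varepsilon(x)$ is

$$(\xi_i-1)e_i^T+(\zeta_i-1)F_i'(x), \tag{2.1}$$

where $(\xi_i,\zeta_i)=(x_i,F_i(x))/\sqrt{x_i^2+F_i(x)^2+2\varepsilon}$. Both coefficients in (2.1) are negative. If $\Phi_\varepsilon'(x)v=0$ with $v\ne0$, then $v_iF_i'(x)v<0$ whenever $v_i\ne0$. For small $t>0$, the points $x$ and $x+tv$ then violate the $P_0$ property. □

## 3. Algorithm

We recall the method of [5], writing

$$f_k=\Phi_{\varepsilon_k}(x^k),\qquad J_k=\Phi'_{\varepsilon_k}(x^k),\qquad g_k=J_k^Tf_k=\nabla\psi_{\varepsilon_k}(x^k).$$

**Algorithm STR**

**Step 0.** Take $\eta,r,\mu,\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $\nu>0$, $h_0>1$ and $x^0\in R^n$. Put $\beta_0=\|\Phi(x^0)\|$, $C_0=(1+\mu)\beta_0$, $\varepsilon_0=(\mu\beta_0^2/(2C_0\kappa))^2$ and $k=0$.

**Step 1.** Solve

$$(J_k^TJ_k+h_k^{-1}I)\,d_k=-g_k. \tag{3.1}$$

**Step 2.** Let $r_k=Ared_k/Pred_k$, where

$$Ared_k=\psi_{\varepsilon_k}(x^k)-\psi_{\varepsilon_k}(x^k+d_k),\qquad Pred_k=\tfrac12\|f_k\|^2-\tfrac12\|f_k+J_kd_k\|^2 .$$

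If $r_k\ge r$, call the iteration *successful* and put $\alpha_k=1$, $h_{k+1}=2h_k$. Otherwise put $h_{k+1}=h_k/2$ and let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\psi_{\varepsilon_k}(x^k+\alpha d_k)\le\psi_{\varepsilon_k}(x^k)+\sigma\alpha\, g_k^Td_k. \tag{3.2}$$

In both cases put $x^{k+1}=x^k+\alpha_kd_k$.

**Step 3.** Stop if $\nabla\psi(x^{k+1})=0$.

**Step 4.** If

$$\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \mu^{-1}\|\Phi(x^{k+1})-\Phi_{\varepsilon_k}(x^{k+1})\|\}, \tag{3.3}$$

put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose

$$0<\varepsilon_{k+1}\le\min\Big\{\Big(\frac{\mu\beta_{k+1}^2}{2C_0\kappa}\Big)^2,\ \frac{\varepsilon_k}4,\ \bar\varepsilon(x^{k+1},\nu\beta_{k+1})\Big\}. \tag{3.4}$$

Otherwise keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$.

**Step 5.** Increase $k$ by one and go to Step 1.

**Remark 3.1.** The positive threshold $\bar\varepsilon$ is specified in [5, Lemma 2.3]. We never need its formula, since our results hold for every choice of $\varepsilon_{k+1}>0$ that obeys the other two bounds in (3.4).

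As in [5], we consider runs in which $x^0$ is not a solution and the algorithm does not stop. A zero of $\Phi$ minimizes $\psi$, so $\Phi(x^k)\ne0$ for all $k$. Let $K$ consist of $0$ and all indices $k+1$ for which (3.3) holds.

We have $Pred_k=-g_k^Td_k-\frac12\|J_kd_k\|^2$, and (3.1) gives

$$-g_k^Td_k=g_k^T(J_k^TJ_k+h_k^{-1}I)^{-1}g_k=\|J_kd_k\|^2+h_k^{-1}\|d_k\|^2 .$$

Hence

$$\frac{\|g_k\|^2}{\|J_k\|^2+h_k^{-1}}\ \le\ -g_k^Td_k\ \le\ 2Pred_k\ \le\ \|f_k\|^2. \tag{3.5}$$

In particular, neither kind of step increases $\psi_{\varepsilon_k}$.

**Lemma 3.1.** The numbers $W_k=\|f_k\|+\kappa\sqrt{\varepsilon_k}$ satisfy

$$W_k-W_{k+1}\ \ge\ \|f_k\|-\|\Phi_{\varepsilon_k}(x^{k+1})\|\ \ge\ 0, \tag{3.6}$$

$$\|\Phi(x^k)\|\ \le\ W_k\ \le\ \|\Phi(x^k)\|+2\kappa\sqrt{\varepsilon_k}. \tag{3.7}$$

Consequently $W_k$ decreases to a limit $W\ge0$, and $\|\Phi(x^k)\|\le C_0$ for all $k$.

*Proof.* Lemma 2.1 at $x^{k+1}$, with the parameters $\varepsilon_{k+1}\le\varepsilon_k$, gives $W_{k+1}\le\|\Phi_{\varepsilon_k}(x^{k+1})\|+\kappa\sqrt{\varepsilon_k}$. This is (3.6). The same lemma with $\varepsilon'=0$ gives (3.7). Finally, $W_0\le\beta_0+\mu\beta_0^2/C_0\le C_0$. □

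**Lemma 3.2.** For all $k$,

$$\kappa\sqrt{\varepsilon_k}\le\frac{\mu\beta_k^2}{2C_0}\le\frac{\mu\beta_k}{2},\qquad \|\Phi(x^k)\|\ge\eta\beta_k,\qquad \|f_k\|\ge(1-\mu)\|\Phi(x^k)\|.$$

*Proof.* The bounds on $\varepsilon_k$ come from Steps 0 and 4 and from $\beta_k\le C_0$. If $k\in K$, then $\beta_k=\|\Phi(x^k)\|$ and the rest follows from Lemma 2.1. If $k\notin K$, the failure of (3.3) says that $\|\Phi(x^k)\|>\eta\beta_k$ and $\|\Phi(x^k)-f_k\|<\mu\|\Phi(x^k)\|$. □

**Remark 3.2.** These lemmas apply to each iterate as soon as it is generated. Thus $f_k\ne0$, and $g_k\ne0$ by Lemma 2.2. By (3.5), $Pred_k>0$ and $g_k^Td_k<0$, so the ratio exists and the line search ends. By induction, the algorithm is well defined.

## 4. Global convergence

The assumption made in [5] is the following.

**A1** The set $L_0=\{x:\psi(x)\le(1+\mu)^2\psi(x^0)\}=\{x:\|\Phi(x)\|\le C_0\}$ is bounded.

**Lemma 4.1.** If $\{x^k\}$ is bounded, then $K$ is infinite.

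*Proof.* Otherwise $\varepsilon_k=\varepsilon>0$ and $\beta_k=\beta>0$ for all large $k$, and we consider only such $k$. Lemma 3.2 gives $\|f_k\|\ge(1-\mu)\eta\beta$. By Lemma 2.2 and compactness, $f_k$, $J_k$ and $J_k^{-1}$ are bounded. So $\|g_k\|$ lies between two positive constants.

The sequence $\psi_\varepsilon(x^k)$ is nonincreasing and nonnegative, and a successful iteration lowers it by at least $rPred_k$. By (3.5), for each $\delta>0$ only finitely many successful iterations can have $h_k\ge\delta$. A successful iteration merely doubles $h_k$ and every other iteration halves it. Therefore $h_k\to0$.

Now (3.1) gives $d_k=-h_kg_k+O(h_k^2)$. Since $\nabla\psi_\varepsilon$ is uniformly continuous on bounded sets, both $Ared_k$ and $Pred_k$ equal $h_k\|g_k\|^2+o(h_k)$. Hence $r_k\to1$, and $h_{k+1}=2h_k$ for all large $k$. This contradicts $h_k\to0$. □

**Theorem 4.2** ([5, Theorem 4.4]). Let $F$ be a continuously differentiable $P_0$ function and let A1 hold. Then $\varepsilon_k\to0$ and $\Phi(x^k)\to0$. In particular, every accumulation point of $\{x^k\}$ solves (1.1).

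*Proof.* The iterates lie in $L_0$ by Lemma 3.1, so $K$ is infinite by Lemma 4.1. Thus $\varepsilon_k\to0$ by (3.4), and $\|\Phi(x^k)\|\to W$ by (3.7). Also $\beta_k\to W$, because $\beta_k=\|\Phi(x^j)\|$ for the largest $j\in K$ with $j\le k$. For $k+1\in K$, (3.3) and Lemma 2.1 give

$$\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \mu^{-1}\kappa\sqrt{\varepsilon_k}\}.$$

In the limit $W\le\eta W$, so $W=0$. □

## 5. Superlinear convergence

The sequence $W_k$ also controls the lengths of the steps. Assumption A1 is not used in this section.

**Lemma 5.1.** Let $\bar x$ be an accumulation point of $\{x^k\}$. Suppose there are $M,\delta>0$ such that $\|J_k\|,\|J_k^{-1}\|\le M$ for all large $k$ with $\|x^k-\bar x\|<\delta$. Then $x^k\to\bar x$.

*Proof.* For such $k$, the matrix in (3.1) has condition number at most $M^4$, whatever the value of $h_k$. Hence

$$-g_k^Td_k\ge M^{-4}\|g_k\|\|d_k\|\ge M^{-5}\|f_k\|\|d_k\|. \tag{5.1}$$

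With $c=M^{-5}\min\{r/2,\sigma\}$, Step 2, (3.5) and (3.6) give

$$c\|f_k\|\|x^{k+1}-x^k\|\le\tfrac12\|f_k\|^2-\tfrac12\|\Phi_{\varepsilon_k}(x^{k+1})\|^2\le\|f_k\|(W_k-W_{k+1}).$$

So $U_k=\|x^k-\bar x\|+(W_k-W)/c$ satisfies $U_{k+1}\le U_k$ whenever $k$ is large and $U_k<\delta$. Since $\liminf U_k=0$, it follows that $U_k\to0$. □

The next consequence is stated without proof in [5, Remark 4.2].

**Corollary 5.2.** Theorem 4.2 remains true if A1 is replaced by the existence of an accumulation point.

*Proof.* If $K$ were finite, $\varepsilon_k$ would be eventually constant. Lemmas 2.2 and 5.1 would then make $\{x^k\}$ convergent, contrary to Lemma 4.1. So $K$ is infinite, which is all that A1 was used for. □

Let $\partial_C\Phi(x)$ be the set of matrices whose $i$th row belongs to the Clarke generalized gradient of the $i$th component of $\Phi$. We use the chain rule $\partial(G\circ H)(x)=\partial G(H(x))H'(x)$, valid for finite convex $G$ and continuously differentiable $H$ [11, Theorem 2.3.10]. It shows that, if $x_i=F_i(x)=0$, the admissible rows are exactly the rows (2.1) with $\xi_i^2+\zeta_i^2\le1$. For any other index the row is the ordinary derivative.

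**Theorem 5.3.** Let $F$ be a continuously differentiable $P_0$ function. Let $x^*$ be an accumulation point of $\{x^k\}$ at which all $V\in\partial_C\Phi(x^*)$ are nonsingular, and put $z_k=x^k-x^*$.

(i) The point $x^*$ solves (1.1), and $x^k\to x^*$.

(ii) If $\{h_k\}$ is unbounded, then $\|z_{k+1}\|/\|z_k\|\to0$. If it is bounded, then $\liminf\|z_{k+1}\|/\|z_k\|>0$.

(iii) If $x_i^*+F_i(x^*)>0$ for all $i$, then $h_k\to\infty$, so the convergence is superlinear.

*Proof.* (i) Corollary 5.2 gives $\Phi(x^*)=0$ and $\varepsilon_k\to0$. By (2.1), $\Phi'_\varepsilon(x)$ stays bounded as $(x,\varepsilon)\to(x^*,0^+)$, and all its limit points lie in $\partial_C\Phi(x^*)$. Its inverse therefore stays bounded too, and Lemma 5.1 applies. From now on $k$ is large and $\|J_k\|,\|J_k^{-1}\|\le M$.

(ii) Let $L$ be a Lipschitz constant of $\Phi$ near $x^*$. Lemma 3.2 gives $\eta\beta_k\le L\|z_k\|$, and hence $\sqrt{\varepsilon_k}=O(\|z_k\|^2)$. We claim that

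$$f_k=J_kz_k+o(\|z_k\|). \tag{5.2}$$

If $(x_i^*,F_i(x^*))\ne0$, the $i$th component of $\Phi_\varepsilon(x)$ is continuously differentiable in $(x,\varepsilon)$ near $(x^*,0)$, which gives row $i$ of (5.2). Otherwise use

$$\varphi_\varepsilon(a,b)-\nabla\varphi_\varepsilon(a,b)\cdot(a,b)=\frac{2\varepsilon}{\sqrt{a^2+b^2+2\varepsilon}}\in[0,\sqrt{2\varepsilon}\,]$$

with $\varepsilon=\varepsilon_k$, $a=x_i^k=(z_k)_i$ and $b=F_i(x^k)=F_i'(x^k)z_k+o(\|z_k\|)$. This proves the claim.

The inverse of the matrix in (3.1) has norm at most $M^2$, so (5.2) yields

$$z_k+d_k=E_kz_k+o(\|z_k\|),\qquad E_k=(I+h_kJ_k^TJ_k)^{-1}. \tag{5.3}$$

Suppose that $h_k\le H$ for all $k$. Then $z_{k+1}=((1-\alpha_k)I+\alpha_kE_k)z_k+o(\|z_k\|)$. The symmetric matrix in this formula has all its eigenvalues at least $1/(1+HM^2)$, which proves the second assertion.

For the first, use $\|E_k\|\le M^2/h_k$ and $\|f_k\|\ge\|z_k\|/(2M)$ to obtain

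$$\|\Phi_{\varepsilon_k}(x^k+d_k)\|\le L\|z_k+d_k\|+\kappa\sqrt{\varepsilon_k}\le\big(2LM^3/h_k+o(1)\big)\|f_k\|.$$

When $k$ and $h_k$ both exceed fixed thresholds, this and (3.5) give $Ared_k\ge\frac r2\|f_k\|^2\ge rPred_k$. If $\{h_k\}$ is unbounded, this happens at some iteration and then at every later one. So $h_k\to\infty$ and eventually $\alpha_k=1$. Now (5.3) gives $z_{k+1}=o(\|z_k\|)$.

(iii) Here $\Phi_\varepsilon(x)$ is continuously differentiable in $(x,\varepsilon)$ near $(x^*,0)$, and $\|d_k\|\le M^3\|f_k\|\to0$. Thus $\Phi_{\varepsilon_k}(x^k+d_k)=f_k+J_kd_k+o(\|d_k\|)$, and so $Pred_k-Ared_k=o(\|f_k\|\|d_k\|)$. By (3.5) and (5.1), $r_k\to1$. Hence $h_k\to\infty$. □

Strict complementarity can be avoided by tying the regularization to the residual, as is customary for Levenberg–Marquardt methods [12].

**Corollary 5.4.** Modify Step 4 so that, whenever (3.3) holds, $h_{k+1}$ is replaced by $\max\{h_{k+1},1/\beta_{k+1}\}$. Then Theorem 4.2 and Corollary 5.2 remain true. Moreover, under the hypotheses of Theorem 5.3, $x^k\to x^*$ superlinearly, with or without strict complementarity.

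*Proof.* If $K$ is finite, the modification acts only finitely often, so the proof of Lemma 4.1 stands. The only other property of the update of $h_k$ used up to Theorem 5.3(ii) is that $h_{k+1}\ge2h_k$ after a success, and this still holds. Since $K$ is infinite and $\beta_k\to0$, the sequence $\{h_k\}$ is unbounded. □

## 6. A counterexample

Theorem 5.5 of [5] asserts superlinear convergence of the unmodified algorithm without strict complementarity. It assumes that $F$ is a $P_0$ function, that A1 holds, and that all matrices in $\partial_C\Phi(x^*)$ are nonsingular at some accumulation point $x^*$ of $\{x^k:k\in K,\ r_k\ge r\}$. It also assumes the following.

**A2** The matrices $J_k^TJ_k+h_k^{-1}I$ are uniformly positive definite.

The proof depends on [5, Lemma 5.4], according to which all late iterations are successful. That lemma uses an expansion of $\psi_{\varepsilon_k}$ with remainder $o(\|d_k\|^2)$, which need not hold uniformly as $\varepsilon_k\to0$. Both statements fail in the following example.

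**Theorem 6.1.** Let

$$F(x)=\begin{pmatrix}26/3&-q\\0&q/20\end{pmatrix}x,\qquad x^0=(-3,\,-40/q)^T .$$

Take $\eta=\nu=0.9$, $r=0.01$, $h_0=2$ and any $\sigma\in(0,\frac12)$. There is $\rho\in(0.69,0.70)$ such that the following holds for all sufficiently large $q$, all sufficiently small $\mu$, and every choice of the $\varepsilon_k$ allowed by (3.4). All hypotheses of [5, Theorem 5.5] are satisfied with $x^*=0$, and $x^k\to0$. However, every even iteration is unsuccessful, and $\|x^{k+1}\|\ge\frac14\|x^k\|$ for all $k$.

*Proof.* We find an attracting cycle of two directions for a limiting iteration and then perturb it.

*The limiting iteration.* Put $\theta=1/q$ and $x=(-u,-\theta v)^T$ with $u,v>0$. Let $s=v/u$ and $w=v-26u/3$. Then

$$\Phi_\varepsilon(x)=\big(\varphi_\varepsilon(-u,w),\ \varphi_\varepsilon(-\theta v,-v/20)\big)^T .$$

By (3.1), the trial point $(\hat u,\hat v)$ minimizes the squared norm of the linearization of this map at $(u,v)$, plus

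$$h^{-1}\big((\hat u-u)^2+\theta^2(\hat v-v)^2\big).$$

This problem also makes sense at $\theta=\varepsilon=0$. There, by homogeneity, the linearization is $(a\hat u-b\hat v,\ \hat v/10)$, where

$$b=1-\frac{w}{\sqrt{u^2+w^2}},\qquad a=1+\frac{u}{\sqrt{u^2+w^2}}+\frac{26}3\,b$$

are positive functions of $s$. The linearization is nonsingular, so the minimizer depends continuously on $(u,v,\theta,\varepsilon)$ near $\theta=\varepsilon=0$. In the limit, minimizing first over $\hat v$ and then over $\hat u$ gives

$$\frac{\hat v}{\hat u}=T(s):=\frac{100ab}{1+100b^2},\qquad \frac{u}{\hat u}=1+\frac{ha^2}{1+100b^2}. \tag{6.1}$$

*The cycle.* Let $\theta=\varepsilon=0$. Decimals below are rounded to the digits shown.

At $(u,v)=(3,40)$ we have $s=40/3$, $w=14$ and $\Phi=(\sqrt{205}-11,\,4)^T$. Thus $\|\Phi\|\approx5.1969$, $a\approx1.401908$ and $b\approx0.022198$. For $h=2$, (6.1) gives $(\hat u,\hat v)\approx(0.6321,\,1.8746)$. At that point $w<-3.5$, so the first component of $\Phi$ exceeds $7$. The iteration is therefore unsuccessful, and $\alpha=1$ violates (3.2). Define

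$$\rho=\frac{10}{10+10\hat u-\hat v}\approx0.6922 .$$

The step with $\alpha=\rho$ ends exactly on the ray $s=10$, at $u\approx1.3609$. On that ray $\Phi=(4u/3,\,u)^T$, so the new residual is $5u/3\approx2.2682$. Hence $\psi$ is multiplied by a factor less than $0.2$, which is less than $1-\rho$. By (3.5) and $\sigma<\frac12$, the test (3.2) holds strictly for $\alpha=\rho$.

The next iteration has $h=1$ and $s=10$, where $a=10/3$ and $b=1/5$. Now (6.1) gives $T(10)=40/3$ and $\hat u=9u/29$. The residual is multiplied by about $0.3226$, so $r_k>0.8$ by (3.5). This iteration is successful, and it restores $h=2$ and $s=40/3$. In both iterations, $u$ and $\|\Phi\|$ are multiplied by factors in $(0.3,0.5)$.

*Stability.* The first component of $\Phi$ at $(1,s)$ is $a-bs$, and its derivative in $s$ is $-b$. Hence $a'=sb'$, and at $s=10$

$$\frac{T'}{T}=b'\Big(\frac sa+\frac1b-\frac{200b}{1+100b^2}\Big)=b'\,(3+5-8)=0 .$$

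Let $S(s)$ be the slope after a step with $h=2$ and $\alpha=\rho$. It is smooth near $40/3$, and $S(40/3)=10$. Fix $C>|S'(40/3)|$. Let $I_0$ and $I_1$ be the closed intervals with centers $40/3$ and $10$ and radii $\delta$ and $C\delta$, respectively. For small $\delta$,

$$S(I_0)\subset\operatorname{int}I_1,\qquad T(I_1)\subset\operatorname{int}I_0. \tag{6.2}$$

After reducing $\delta$, the outcomes of the tests in Step 2 and the bounds $(0.3,0.5)$ found above hold strictly throughout these intervals.

*Perturbation.* Since $F$ is linear, $\Phi_{\lambda^2\varepsilon}(\lambda x)=\lambda\Phi_\varepsilon(x)$ for $\lambda>0$. So the new slope, the two factors and the tests in Step 2 depend only on $h$, $s$, $\theta$ and $\tau=\sqrt\varepsilon/u$. By continuity and compactness, there is $\delta_0\in(0,1)$ such that (6.2) and all the strict inequalities persist for $\theta,\tau\le\delta_0$.

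Lemma 3.2 gives $\kappa\sqrt{\varepsilon_k}\le\mu\|\Phi(x^k)\|/(2\eta)$, and $\|\Phi(x)\|/u$ is bounded for $s\in I_0\cup I_1$ and $\theta\le1$. For small $\mu$, therefore, $\tau\le\delta_0$ at every iterate whose slope lies in $I_0\cup I_1$. By induction, the even iterations have $h_k=2$ and $s\in I_0$ and are unsuccessful, while the odd ones have $h_k=1$ and $s\in I_1$ and are successful. Since $\|x\|=u\sqrt{1+\theta^2s^2}$, for large $q$ we obtain $x^k\to0$ and $\|x^{k+1}\|\ge\frac14\|x^k\|$.

*The hypotheses.* The matrix of $F$ is upper triangular with positive diagonal. So $F$ is a $P_0$ function: use the last index at which the two points differ. The map $\Phi$ is continuous, positively homogeneous and zero only at $0$, which gives A1.

By (2.1), the compact set $\partial_C\Phi(0)$ consists of upper triangular matrices with negative diagonal, and these are nonsingular. This set contains every $J_k$, which gives A2. It also contains $\Phi'(x^k)$, so $\nabla\psi(x^k)\ne0$ and the algorithm never stops. Finally, $\|\Phi\|$ is more than halved at each iteration, so every index belongs to $K$. The successful iterations with index in $K$ are thus the odd ones, and along them $x^k\to0$. □

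## References

1. X. Chen, L. Qi and D. Sun, *Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities*, Mathematics of Computation **67** (1998), 519–540.
2. C. Kanzow and H. Pieper, *Jacobian smoothing methods for nonlinear complementarity problems*, SIAM Journal on Optimization **9** (1999), 342–373.
3. Y.F. Yang and L. Qi, *Smoothing trust region methods for nonlinear complementarity problems with $P_0$-functions*, Annals of Operations Research **133** (2005), 99–117.
4. X. Wang, C. Ma and M. Li, *A smoothing trust region method for NCPs based on the smoothing generalized Fischer-Burmeister function*, Journal of Computational Mathematics **29** (2011), 261–286.
5. Q. Zhou and Y.G. Ou, *A hybrid method for NCP with $P_0$ functions*, Journal of Applied Mathematics & Informatics **29** (2011), 653–668.
6. W. Bian and X. Chen, *A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty*, SIAM Journal on Numerical Analysis **58** (2020), 858–883.
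7. Q. Yu and X. Zhang, *A smoothing proximal gradient algorithm for matrix rank minimization problem*, arXiv:2103.09530 (2021).
8. A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.
9. P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM Journal on Optimization **16** (2005), 531–547.
10. C. Kanzow, *Some noninterior continuation methods for linear complementarity problems*, SIAM Journal on Matrix Analysis and Applications **17** (1996), 851–868.
11. F.H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York, 1983.
12. N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, Computing Supplementum **15** (2001), 239–249.
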